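# A Short Proof of Strong Duality for Convex-Linear Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite-dimensional multiobjective problem with convex objective functions and linear cone constraints is considered. Wanka and Boţ showed that, if a Slater condition holds and the constant term $b$ of the constraints is nonzero, the value of every properly efficient solution is attained by an efficient solution of their conjugate dual problem.

We give a short proof of this theorem under the same assumptions. It consists of one separation of a point from a convex set and one translation of the dual variables along $b$. No scalar duality theorem, conjugate calculus or optimality conditions are used, and the construction of the dual solution needs no distinction of cases. The optimality conditions follow afterwards.

**Key words** multiobjective duality – proper efficiency – conjugate functions – separation – optimality conditions

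## 1 Introduction

Duality in multiobjective optimization attaches to a vector minimum problem a vector maximum problem whose efficient values should reproduce those of the first. Isermann [6] did this for linear problems. Jahn [7] treated convex problems by linear scalarization and related his dual problem to that of Isermann. For convex objective functions and linear cone constraints, Wanka and Boţ [10], [11] introduced a dual problem written in terms of the conjugates of the individual objective functions. The main result of [11], its Theorem 4, is strong duality for this pair.

The proof in [11] has five parts:

1. The conjugate of a perturbation function is computed, which gives a scalar dual problem.
2. Scalar strong duality is taken from the theory in [5].
3. Optimality conditions for the scalar problems are derived.
4. These conditions are used to construct and check a vector dual solution, in two separate cases.
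5. Its efficiency is deduced from the weak duality theorem of [10].

Later work covers more general constraints (cf. [12], [4] and the monograph [2]) and uses dual problems with an additional variable orthogonal to the weight vector. All proofs known to us, of the theorem and of these extensions, start from a scalar duality theorem.

The present paper proves the theorem directly (Theorem 3). The only result quoted is that a point outside a convex set in $\mathbb{R}^N$ can be separated from it. We do not quote Fenchel duality or the subdifferential sum rule, since either would contain the existence of the multipliers (cf. [1], Section 2.3).

The simplification rests on the following observation. For $b\neq0$, the dual values belonging to a fixed weight vector $\lambda$ can be translated freely in directions orthogonal to $\lambda$. So the $m$ equations of strong duality reduce to one scalar equation. Weak duality is one half of that equation, and a single separating hyperplane gives the other half together with all dual constraints.

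The ingredients have predecessors. The separation follows the classical proof of the multiplier rule under a Slater condition (cf. [8], Chapter 8). The set that we separate is a translate of the strict epigraph of the value function for the perturbation in [11]. Defining a correction orthogonal to $\lambda$ as a residual is the device used by Boţ, Grad and Wanka for linear problems in [3], Theorem 3. That proof is the closest model for our last step; it quotes linear programming duality and keeps the correction as a separate dual variable. The use of $b\neq 0$ to absorb such a correction into the multipliers goes back to Jahn [7], and the vector $b/\|b\|^2$ occurs in one of the two cases in [11]. Our contribution is the combination of these ideas into a shorter, self-contained proof.

## 2 Problem formulation

Let $f_1,\dots,f_m:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be convex functions whose effective domains $\operatorname{dom}f_i=\{x:f_i(x)<+\infty\}$ have a common interior point. Let $K_0\subseteq\mathbb{R}^n$ and $K_1\subseteq\mathbb{R}^l$ be nonempty closed convex cones, $A$ a real $l\times n$ matrix and $b\in\mathbb{R}^l$. The primal problem is

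$$(P)\qquad \underset{x\in\mathcal A}{\text{v-min}}\ F(x),\qquad F(x)=(f_1(x),\dots,f_m(x))^T,$$

$$\mathcal A=\{x\in K_0:\ Ax+b\in-K_1\}.$$

We write $K^*=\{w: w^Tx\ge0\text{ for all }x\in K\}$ for the dual of a cone $K$, and

$$f_i^*(p)=\sup_{y\in\operatorname{dom}f_i}\{p^Ty-f_i(y)\}\in\mathbb{R}\cup\{+\infty\}$$

for the conjugate of $f_i$. The symbol $\geqq$ denotes the componentwise order. A *weight vector* is a $\lambda\in\mathbb{R}^m$ with positive components and $\sum_i\lambda_i=1$. The normalization is harmless, because the conditions defining proper efficiency and dual admissibility are unchanged when $\lambda$ is multiplied by a positive number.

**Definition 1** *A point $\bar x\in\mathcal A$ is properly efficient for $(P)$, with weight vector $\lambda$, if $\lambda^TF(\bar x)\le\lambda^TF(x)$ for all $x\in\mathcal A$.*

The constraint qualification is that of [11]:

$$(CQ)\qquad\text{there is } x'\in K_0\cap\operatorname{int}\Big(\bigcap_{i=1}^m\operatorname{dom}f_i\Big)\text{ with }Ax'+b\in-\operatorname{int}K_1 .$$

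## 3 Multipliers for the scalarized problem

We use the separation theorem in the following form (cf. [9], Theorem 11.3): *if $C\subseteq\mathbb{R}^N$ is nonempty and convex and $0\notin C$, then there is $w\neq0$ with $w^Tc\ge0$ for all $c\in C$.*

**Theorem 1** *Assume $(CQ)$. Let $\lambda$ be a weight vector and $\mu$ a real number with $\mu\le\lambda^TF(x)$ for all $x\in\mathcal A$. Then there are $p_1,\dots,p_m\in\mathbb{R}^n$ and $\gamma\in\mathbb{R}^l$ such that*

$$-\gamma\in K_1^*,\qquad \sum_{i=1}^m\lambda_ip_i-A^T\gamma\in K_0^* \tag{1}$$

*and*

$$\mu\le-\sum_{i=1}^m\lambda_if_i^*(p_i)-\gamma^Tb. \tag{2}$$

*Proof* Let $C$ consist of all points $(r,\ y_1-x,\dots,y_m-x,\ Ax+b+k)$ with

$$x\in K_0,\qquad k\in K_1,\qquad y_i\in\operatorname{dom}f_i,\qquad r>\sum_{i=1}^m\lambda_if_i(y_i)-\mu. \tag{3}$$

As an affine image of the convex set described by (3), $C$ is nonempty and convex. It does not contain $0$, since otherwise $y_1=\dots=y_m=x\in\mathcal A$ and $\lambda^TF(x)<\mu$. Hence there is a nonzero vector, which we write as $(\alpha,-\lambda_1p_1,\dots,-\lambda_mp_m,-\gamma)$, such that (3) implies

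$$\alpha r\ \ge\ \sum_{i=1}^m\lambda_ip_i^T(y_i-x)+\gamma^T(Ax+b+k). \tag{4}$$

Letting $r\to+\infty$ shows $\alpha\ge0$. For $x=x'$, the vectors $(y_1-x',\dots,y_m-x',Ax'+b+k)$ cover a neighbourhood of $0$, by $(CQ)$. If $\alpha$ were $0$, then (4) would give a nonzero linear form that is nonpositive on this neighbourhood, which is impossible. So we may scale the vector to have $\alpha=1$.

Letting $r$ decrease to its bound in (3), we obtain

$$\mu\le\sum_{i=1}^m\lambda_i\big(f_i(y_i)-p_i^Ty_i\big)-\gamma^Tb+\Big(\sum_{i=1}^m\lambda_ip_i-A^T\gamma\Big)^Tx-\gamma^Tk$$

for all $y_i\in\operatorname{dom}f_i$, $x\in K_0$ and $k\in K_1$. A linear form that is bounded below on a cone is nonnegative on it, which gives (1). Putting $x=0$, $k=0$ and taking the infimum over each $y_i$ gives (2). □

## 4 The multiobjective dual problem

The dual variables are $p=(p_1,\dots,p_m)$ with $p_i\in\mathbb{R}^n$ and $\delta=(\delta_1,\dots,\delta_m)$ with $\delta_i\in\mathbb{R}^l$. For a weight vector $\lambda$, let $\mathcal B(\lambda)$ be the set of all $(p,\delta)$ such that (1) holds with $\gamma=\sum_i\lambda_i\delta_i$. Let $\mathcal B$ be the union of the sets $\mathcal B(\lambda)$. The dual problem of [11] is

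$$(P^*)\qquad\underset{(p,\delta)\in\mathcal B}{\text{v-max}}\ G(p,\delta),\qquad G(p,\delta)=\big(-f_i^*(p_i)-\delta_i^Tb\big)_{i=1,\dots,m}.$$

No component of $G$ equals $+\infty$, and no component of $F$ equals $-\infty$.

**Definition 2** *A pair $(\bar p,\bar\delta)\in\mathcal B$ is efficient for $(P^*)$ if every $(p,\delta)\in\mathcal B$ with $G(p,\delta)\geqq G(\bar p,\bar\delta)$ satisfies $G(p,\delta)=G(\bar p,\bar\delta)$.*

The constraints defining $\mathcal B(\lambda)$ depend on $\delta$ only through its weighted mean. This allows the translation announced in the introduction.

**Lemma 1** *Let $b\ne0$, $(p,\delta)\in\mathcal B(\lambda)$ and $v\in\mathbb{R}^m$ with $\lambda^TG(p,\delta)=\lambda^Tv$. Then there is $\bar\delta$ with $(p,\bar\delta)\in\mathcal B(\lambda)$ and $G(p,\bar\delta)=v$.*

*Proof* The vector $t=v-G(p,\delta)$ is finite and $\lambda^Tt=0$. With the Euclidean norm, put

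$$\bar\delta_i=\delta_i-t_i\,\frac{b}{\|b\|^2},\qquad i=1,\dots,m.$$

Then $\sum_i\lambda_i\bar\delta_i=\sum_i\lambda_i\delta_i$ and $G(p,\bar\delta)=G(p,\delta)+t=v$. □

## 5 Weak and strong duality

Weak duality is due to Wanka and Boţ [10]. We include the usual argument so that the proof is complete.

**Theorem 2** *Let $x\in\mathcal A$ and $(p,\delta)\in\mathcal B(\lambda)$. Then $\lambda^TG(p,\delta)\le\lambda^TF(x)$. In particular, $G(p,\delta)\geqq F(x)$ implies $G(p,\delta)=F(x)$.*

*Proof* With $\gamma=\sum_i\lambda_i\delta_i$ we have

$$\lambda^T\big(F(x)-G(p,\delta)\big)=\sum_{i=1}^m\lambda_i\big(f_i(x)+f_i^*(p_i)-p_i^Tx\big)+\Big(\sum_{i=1}^m\lambda_ip_i-A^T\gamma\Big)^Tx+\gamma^T(Ax+b). \tag{5}$$

The first $m$ terms on the right lie in $[0,+\infty]$ by the definition of $f_i^*$. The last two are nonnegative by (1) and $x\in\mathcal A$. If $G(p,\delta)\geqq F(x)$, then both vectors are finite, and the positivity of the $\lambda_i$ forces them to be equal. □

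We can now prove the main theorem of [11].

**Theorem 3** *Assume $(CQ)$ and $b\neq0$. Let $\bar x$ be properly efficient for $(P)$ with weight vector $\lambda$. Then $(P^*)$ has an efficient solution $(\bar p,\bar\delta)\in\mathcal B(\lambda)$ with $F(\bar x)=G(\bar p,\bar\delta)$.*

*Proof* Since $\mu=\lambda^TF(\bar x)\le\lambda^TF(x')<+\infty$, the vector $F(\bar x)$ is finite. Take $\bar p$ and $\gamma$ from Theorem 1 and put $\delta=(\gamma,\dots,\gamma)$. Then $(\bar p,\delta)\in\mathcal B(\lambda)$ by (1). By (2) and Theorem 2,

$$\lambda^TF(\bar x)\le\lambda^TG(\bar p,\delta)\le\lambda^TF(\bar x).$$

Lemma 1 with $v=F(\bar x)$ gives $(\bar p,\bar\delta)\in\mathcal B(\lambda)$ with $G(\bar p,\bar\delta)=F(\bar x)$. This pair is efficient by the second assertion of Theorem 2. □

*Remark 1*

(a) In [11] the multipliers $\bar\delta_i$ are multiples of $\gamma$ with denominator $\gamma^Tb$, so a second formula is needed when $\gamma^Tb=0$. Each formula is then checked by means of the optimality conditions. Lemma 1 divides only by $\|b\|^2$, and the point $\bar x$ enters only through its value $F(\bar x)$.

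(b) The proof uses no continuity or semicontinuity of the $f_i$, not even at $x'$. Closedness of the cones is used only to ensure that they contain $0$.

(c) The assumption $b\neq0$ enters only in Lemma 1 and cannot be dropped. Take $n=l=1$, $m=2$, $K_0=K_1=\mathbb{R}_+$, $A=-1$, $b=0$ and $F(x)=(x,-x)^T$. Then $(CQ)$ holds with $x'=1$, and $\bar x=1$ is properly efficient with equal weights. Every component of $G$ is $0$ or $-\infty$, so $F(\bar x)=(1,-1)^T$ is not a dual value.

## 6 Optimality conditions

The optimality conditions of [11], Theorem 5, were not needed above. They can be read off from (5).

**Theorem 4** *Let $b\neq0$. For $\bar x\in\mathcal A$ and $(p,\delta)\in\mathcal B(\lambda)$ consider the conditions*

$$\begin{aligned}
&(i)&& f_i(\bar x)+f_i^*(p_i)=p_i^T\bar x,\quad i=1,\dots,m,\\
&(ii)&& \sum_{i=1}^m\lambda_i\,(p_i-A^T\delta_i)^T\bar x=0,\\
&(iii)&& \Big(\sum_{i=1}^m\lambda_i\delta_i\Big)^T(A\bar x+b)=0 .
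\end{aligned}$$

*(a) If $(CQ)$ holds and $\bar x$ is properly efficient with weight vector $\lambda$, then $\bar x$ and the dual solution given by Theorem 3 satisfy (i)–(iii).*

*(b) If $\bar x\in\mathcal A$ and $(p,\delta)\in\mathcal B(\lambda)$ satisfy (i)–(iii), then $\bar x$ is properly efficient, and $(P^*)$ has an efficient solution $(p,\bar\delta)$ with $G(p,\bar\delta)=F(\bar x)$. Here $(CQ)$ is not needed.*

*Proof* (a) For these points the left side of (5) is zero. Hence each of the nonnegative terms on the right vanishes, which is (i)–(iii).

(b) By (i), the vectors $F(\bar x)$ and $G(p,\delta)$ are finite. By (5) and Theorem 2,

$$\lambda^TF(\bar x)=\lambda^TG(p,\delta)\le\lambda^TF(x)\qquad\text{for all }x\in\mathcal A,$$

so $\bar x$ is properly efficient. Lemma 1 with $v=F(\bar x)$ gives $\bar\delta$, and Theorem 2 shows that $(p,\bar\delta)$ is efficient. □

## References

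1. Aragón Artacho FJ, Borwein JM, Martín-Márquez V, Yao L (2013) Applications of convex analysis within mathematics. arXiv:1302.1978
2. Boţ RI, Grad SM, Wanka G (2009) Duality in vector optimization. Springer-Verlag, Berlin
3. Boţ RI, Grad SM, Wanka G (2010) Classical linear vector optimization duality revisited. arXiv:1005.1151
4. Boţ RI, Wanka G (2004) An analysis of some dual problems in multiobjective optimization (I). Optimization 53: 281-300
5. Ekeland I, Temam R (1976) Convex analysis and variational problems. North-Holland, Amsterdam
6. Isermann H (1978) On some relations between a dual pair of multiple objective linear programs. Zeitschrift für Operations Research 22: 33-41
7. Jahn J (1983) Duality in vector optimization. Math. Programming 25: 343-353
8. Luenberger DG (1969) Optimization by vector space methods. Wiley, New York
9. Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton
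10. Wanka G, Boţ RI (2000) Multiobjective duality for convex-linear problems. In: Inderfurth K et al. (eds) Operations Research Proceedings 1999. Springer-Verlag, Berlin, pp. 36-40
11. Wanka G, Boţ RI (2001) Multiobjective duality for convex-linear problems II. Math. Methods Oper. Res. 53: 419-433
12. Wanka G, Boţ RI (2002) A new duality approach for multiobjective convex optimization problems. J. Nonlinear Convex Anal. 3: 41-57
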